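# A Short Proof of the Multiperiod No-Trade Theorem for Mean-Variance Portfolios with Proportional Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeMiguel, Mei, and Nogales study a finite-horizon mean-variance investor who pays proportional transaction costs and faces iid price changes with a nonsingular covariance matrix. They show that she trades at most once, at the outset, to the nearest point of a no-trade parallelogram in the covariance metric. We give a short, self-contained proof that uses no minimax theorem, multiplier sequence, or nonsmooth optimality condition. Under the same assumptions, it also gives uniqueness and a lower bound on the loss from any other policy.

**Keywords:** Portfolio optimization, no-trade region, buy-and-hold, projection.

**JEL Classification:** G11.

## 1 Introduction

In the frictionless model of Merton (1971), the investor rebalances all the time. Proportional transaction costs change this advice: small departures from the ideal portfolio are no longer worth correcting. For one risky asset, the resulting no-trade interval was studied by Magill and Constantinides (1976), Constantinides (1979), and Davis and Norman (1990).

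Explicit answers for several risky assets are scarce. Liu (2004) obtains a box for uncorrelated assets under constant absolute risk aversion, and Dybvig (2005) obtains a parallelogram in a one-period mean-variance model. DeMiguel, Mei, and Nogales (2014), hereafter DMN, treat any number of correlated assets and periods, using the objective of Gârleanu and Pedersen (2013) with iid price changes and a nonsingular covariance matrix. Their main result, Theorem 1, reduces the dynamic problem to one projection onto a parallelogram. Their proof passes through two saddle-point problems, one to eliminate later trades and one to find the first trade.¹

This note makes two contributions. The first is an elementary proof of all three parts of DMN's theorem. We replace the cost of trading by a rent, charged in each period on the distance from the *starting* portfolio. At the right rate, the rent never exceeds the true cost in present value, and the two agree for buy-and-hold policies. Under the rent, every period poses the same static problem, so the dynamics disappear. Expanding one square then shows that the projection solves that problem.

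The second contribution is a by-product: the absence of later trades does not depend on convexity. With a finite horizon and geometric discounting, every policy is matched or beaten by a buy-and-hold policy, provided that utility, costs, and the feasible set are constant over time, and that costs are nonnegative, vanish when there is no trade, and obey the triangle inequality.

Both halves of the proof have antecedents. The rent is the usual annuity equivalent of a lump-sum cost. Our use of it is a discounted relative of an argument for metrical task systems, in which a path facing a fixed cost function is replaced by a stop at its best point; see Borodin, Linial, and Saks (1992) and Bubeck, Cohen, Lee, and Lee (2018, Lemma 2.1). The static problem is a lasso, and its link with projection is an instance of the decomposition of Moreau (1965). Our calculation for it is that of Tibshirani and Taylor (2012, Lemma 3) run backward: we start from the projection rather than from the lasso optimality conditions. None of these results is assumed below.

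Section 2 sets up the model. Section 3 states the theorem and compares the proofs, Section 4 treats other costs, and Section 5 concludes. Complete proofs are in Appendix A.

¹ The journal version is Mei, DeMiguel, and Nogales (2016). Our numbering and comparisons refer to the 2014 manuscript, which contains the only proof of the multiperiod theorem that we have seen. We have not examined the appendix of the journal version.

## 2 General Framework

The investor starts with share holdings $x_0\in\mathbb R^N$ and chooses holdings $x_1,\dots,x_T\in\mathbb R^N$ over a finite horizon $T\ge1$. Her absolute risk aversion is $\gamma>0$, and she pays $\kappa\ge0$ per share traded. She discounts each period by $\beta=1-\rho$, where $0\le\rho<1$.

**Assumption 1.** *Excess price changes are iid, with mean $\mu$ and positive definite covariance matrix $\Sigma$.*

Positive definiteness is implicit in DMN, whose theorem involves the Markowitz portfolio $x^*=\Sigma^{-1}\mu/\gamma$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $U(x)=x^\top\mu-\frac\gamma2\|x\|_\Sigma^2$. The investor maximizes

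$$
J(x_1,\dots,x_T)=\sum_{t=1}^T\Big[\beta^tU(x_t)-\beta^{t-1}\kappa\|x_t-x_{t-1}\|_1\Big]. \tag{1}
$$

Define the annuity factor and the rent per share by

$$
D=\sum_{t=1}^T\beta^t,\qquad \lambda=\frac{\kappa}{D}. \tag{2}
$$

Paying $\lambda$ in each of the $T$ periods has the same present value as paying $\kappa$ at once.

## 3 Proportional Transaction Costs

Section 3.1 states the result, and Section 3.2 explains what the new proof saves.

### 3.1 The no-trade region

Let

$$
R=\big\{x\in\mathbb R^N:\ \|\Sigma(x-x^*)\|_\infty\le\lambda/\gamma\big\}. \tag{3}
$$

For $\rho>0$, summing the geometric series in (2) gives

$$
\frac\lambda\gamma=\frac{\kappa}{(1-\rho)\gamma}\,\frac{\rho}{1-(1-\rho)^T},
$$

so $R$ is the set in DMN's inequality (5). For $\rho=0$, the bound is $\kappa/(\gamma T)$.

**Theorem 1** (DeMiguel, Mei, and Nogales). *Under Assumption 1, the objective (1) has exactly one maximizer, and it has the following properties.*

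1. *All trading takes place in the first period: $x_1=x_2=\dots=x_T$.*

2. *The common value of these portfolios is the unique solution $y$ of the quadratic program*
$$
\min_{z\in R}\ (z-x_0)^\top\Sigma(z-x_0). \tag{4}
$$

3. *The set $R$ is an $N$-dimensional parallelogram with center $x^*$, reduced to that point if $\kappa=0$. An investor with $x_0\in R$ never trades. An investor with $x_0\notin R$ moves immediately to $y$, which lies on the boundary of $R$, and stays there.*

Two comments follow. First, we obtain Parts 1 and 2 together by proving that every policy satisfies

$$
J(x_1,\dots,x_T)\ \le\ J(y,\dots,y)-\frac\gamma2\sum_{t=1}^T\beta^t\|x_t-y\|_\Sigma^2. \tag{5}
$$

Thus a policy loses at least $\gamma/2$ times its discounted tracking variance relative to $y$.

Second, (5) holds for every sequence of portfolios, so it holds outcome by outcome for policies that react to observed prices. Holding $y$ therefore also maximizes the expected value of (1) among such policies.

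### 3.2 Comparison with the earlier proof

For Part 1, DMN write each of the $T$ costs as a maximum over a dual vector and exchange maximum and minimum. They then derive coupled first-order conditions and propose a sequence of multipliers to satisfy them; see their (C16)–(C21). On this route, one must also check that each multiplier is a subgradient of the corresponding cost. We replace all of this by inequality (A1) below, which is the triangle inequality summed over time.

For Part 2, DMN exchange maximum and minimum again, solve the inner problem, compute the dual objective, and change variables back to portfolios; see their (C22)–(C32). We instead start from the nearest point $y$ and use the fact that moving from $y$ toward another point of $R$ cannot reduce the distance to $x_0$. DMN's dual vector in (C25) is $D$ times the marginal utility at $y$. That marginal utility also appears in our proof, but no dual problem has to be formed or solved.

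Existence and uniqueness of the optimal policy need no separate argument, because both can be read from (5). The short deduction of Part 3 is essentially DMN's.

## 4 Other Transaction Costs

The first step of the proof uses nothing about $U$ and little about the norm. Let $X$ be any set of portfolios containing $x_0$, and let $u:X\to\mathbb R$ be any function. Let $c:X\times X\to[0,\infty)$ satisfy $c(x,x)=0$ and $c(x,z)\le c(x,w)+c(w,z)$ for all $x,w,z\in X$. Define

$$
V(x_1,\dots,x_T)=\sum_{t=1}^T\Big[\beta^tu(x_t)-\beta^{t-1}c(x_{t-1},x_t)\Big].
$$

**Proposition 1.** *Under these conditions, all $x_1,\dots,x_T\in X$ satisfy*

$$
V(x_1,\dots,x_T)\ \le\ \sum_{t=1}^T\frac{\beta^t}{D}\,V(x_t,\dots,x_t). \tag{6}
$$

*The inequality is strict if $c(x_{j-1},x_j)>0$ for some $j\ge2$.*

The weights in (6) sum to one. Hence a policy that pays for a trade after the first period is strictly worse than buying and holding one of the portfolios it visits. This covers fixed fees, different rates for purchases and sales, short-sale constraints, and integer lots. It does not cover DMN's market impact costs, which grow with an exponent $p>1$ and violate the triangle inequality.

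## 5 Conclusions

With iid price changes and a nonsingular covariance matrix, DMN's theorem follows from two elementary facts. Proportional trading costs are at least as large as a rent on the distance from the starting portfolio, with equality for buy-and-hold policies. Mean-variance utility net of that rent is largest at the nearest point of the no-trade region. The first fact determines when the investor trades, and the second determines what she buys.

## A Proofs of all results

### Proof of Theorem 1

The marginal utility

$$
g(x)=\mu-\gamma\Sigma x=\gamma\Sigma(x^*-x)
$$

is an affine bijection of $\mathbb R^N$. It maps $R$ onto the cube $[-\lambda,\lambda]^N$ and $x^*$ to the origin. Thus $R$ is a parallelogram with center $x^*$. In particular, $R$ is nonempty, compact, and convex, so (4) has a solution. Let $y$ be any solution.

**Parts 1 and 2.** Let $F(x)=U(x)-\lambda\|x-x_0\|_1$ denote utility net of rent.

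*Step 1: separate the periods.* The triangle inequality and the bound $\sum_{t=j}^T\beta^t\le\beta^{j-1}D$ give

$$
\sum_{t=1}^T\beta^t\|x_t-x_0\|_1
\ \le\ \sum_{1\le j\le t\le T}\beta^t\|x_j-x_{j-1}\|_1
\ \le\ D\sum_{j=1}^T\beta^{j-1}\|x_j-x_{j-1}\|_1. \tag{A1}
$$

Since $\kappa=\lambda D$, it follows from (1) that

$$
J(x_1,\dots,x_T)\le\sum_{t=1}^T\beta^tF(x_t),
\qquad\text{while}\qquad
J(y,\dots,y)=DF(y). \tag{A2}
$$

*Step 2: show that $y$ maximizes $F$.* Let $z\in R$. The segment from $y$ to $z$ lies in $R$, so $\|y+\theta(z-y)-x_0\|_\Sigma^2$ has a nonnegative derivative at $\theta=0$. Therefore

$$
0\le\gamma(z-y)^\top\Sigma(y-x_0)=\big(g(y)-g(z)\big)^\top(y-x_0).
$$

As $z$ ranges over $R$, the vector $g(z)$ ranges over the whole cube, which contains $g(y)$. Hence

$$
g(y)^\top(y-x_0)=\max_{\|s\|_\infty\le\lambda}s^\top(y-x_0)=\lambda\|y-x_0\|_1. \tag{A3}
$$

Now take any $x\in\mathbb R^N$. We use $\|g(y)\|_\infty\le\lambda$, then the exact expansion $U(x)=U(y)+g(y)^\top(x-y)-\frac\gamma2\|x-y\|_\Sigma^2$, and finally (A3):

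$$
\begin{aligned}
F(x)&\le U(x)-g(y)^\top(x-x_0)\\
&=U(y)-g(y)^\top(y-x_0)-\tfrac\gamma2\|x-y\|_\Sigma^2\\
&=F(y)-\tfrac\gamma2\|x-y\|_\Sigma^2.
\end{aligned} \tag{A4}
$$

Inserting (A4) into (A2) gives (5). Because $\beta,\gamma>0$ and $\Sigma$ is positive definite, $(y,\dots,y)$ is the only maximizer of $J$. Since $y$ was an arbitrary solution of (4), that solution is unique too.

**Part 3.** The shape of $R$ was established above. If $x_0\in R$, then $x_0$ solves (4), so $y=x_0$ and there is no trade. If $x_0\notin R$, then $y\ne x_0$. In that case $y$ cannot be interior to $R$, because a small step from $y$ toward $x_0$ would stay in $R$ and lower the objective in (4). $\square$

### Proof of Proposition 1

Put $a_j=c(x_{j-1},x_j)\ge0$. The triangle inequality gives $c(x_0,x_t)\le a_1+\dots+a_t$, so

$$
\sum_{t=1}^T\beta^tc(x_0,x_t)\ \le\ \sum_{j=1}^Ta_j\sum_{t=j}^T\beta^t\ \le\ D\sum_{j=1}^T\beta^{j-1}a_j. \tag{A5}
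$$

Divide by $D$ and subtract both ends from $\sum_t\beta^tu(x_t)$. Since $V(z,\dots,z)=Du(z)-c(x_0,z)$, the result is (6).

For $j\ge2$, we have $\beta^{j-1}D=\sum_{t=j}^{T+j-1}\beta^t>\sum_{t=j}^T\beta^t$. The second inequality in (A5) is therefore strict if $a_j>0$ for some $j\ge2$. $\square$
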